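# A Necessary and Sufficient Condition for Interior Approximation of Projected Dynamical Systems via Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Projected Dynamical Systems* (PDSs) enforce constraints through a discontinuous vector field. On compact sets with smooth boundary, they are known to be high-gain limits of dynamics based on *Control Barrier Functions* (CBFs). We determine exactly which constraints allow such an approximation from the interior. The constraint may be any closed set that depends Lipschitz continuously on a plant state and whose graph is the closure of its interior, so extended PDSs are included. We prove that a single smooth CBF recovers the projected dynamics if and only if the constraint is regular (Clarke regular, for a fixed set) and has no *pinch*. A pinch is a point whose normal cone is a nonzero linear subspace. The CBF depends only on the constraint, and its dynamics is locally Lipschitz in the interior. If the condition fails, no scheme that stays in the interior and depends continuously on its input is consistent with the projected dynamics, even for constant inputs. The condition holds for the set of stable polynomials, where the usual constraint qualifications fail. It fails for the sector of hybrid integrator-gain systems.

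## I. Introduction

A *Projected Dynamical System* (PDS) follows a nominal vector field until it meets the boundary of a constraint set, and then takes the closest feasible velocity [2], [3]. In an *extended* PDS, only the controller's velocity may be corrected, and the constraint may depend on the plant state. The leading example is the hybrid integrator-gain system (HIGS) [4], [5].

*Control Barrier Functions* (CBFs) enforce constraints by limiting the rate at which a function $h$ may decay [6]. Delimpaltadakis, Cortés and Heemels [1] proved that CBF-based trajectories converge to PDS trajectories as the permitted rate $\alpha$ tends to infinity. Their result gives continuous implementations of projection-based controllers that never violate the constraint. It assumes a fixed compact set $\{h\ge0\}$ with $\nabla h\neq0$ on the boundary, and it leaves extended PDSs for future work.

This raises two questions. Which projected dynamics can be implemented in this way? And where every CBF fails, can another continuous, strictly feasible scheme succeed? We answer both with one pointwise condition on normal cones.

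### Contributions

We consider closed sets that depend Lipschitz continuously on the plant state and whose graph is the closure of its interior. Theorem IV.1 shows that the following are equivalent:

- The normal cone map has closed graph, and none of its values is a nonzero linear subspace.
- There is one smooth CBF whose interior trajectories converge to those of the extended PDS, for all locally Lipschitz plant and nominal controller dynamics and all constant weights.
- Some scheme that stays in the interior and depends continuously on its input is consistent with the projected integrator under constant inputs.

The last class includes time-varying, dynamic and sampled schemes. Thus, whenever any such scheme works, a quadratic program with one constraint works too.

The main step is the construction of the CBF, which requires no constraint qualification, prox-regularity or compactness. The converse rests on a topological obstruction. For fixed sets, we also derive consequences for control-affine safety filters and for optimization at finite gain.

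### Related work

The link between CBFs and PDSs was developed in [7] and [1]. For several constraints satisfying the Mangasarian–Fromovitz qualification, [8] proves pointwise convergence of the vector fields. See [9] for recent work on feedback optimization. These works start from given barrier functions, whereas we ask whether any suitable one exists. Smooth compositions such as [10] merge several constraints into one, but approximate the set in doing so.

Anti-windup approximations [11] apply to prox-regular sets. Their state leaves the set and their projected output touches its boundary, so our obstruction does not apply to them.

The closest geometric result is due to Cornet and Czarnecki [12]. They approximate every epi-Lipschitz set with compact boundary by smooth sets whose normals converge into its Clarke normal cones. For a Clarke regular set, the epi-Lipschitz property says that no normal cone *contains a line*. We require only that no normal cone *is a nonzero subspace*. We also allow the set to move, and we prove necessity.

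Our construction smooths functions that are monotone along a cone field, an idea familiar from the theory of time functions [13]. The normal-cone form of the dynamics is Moreau's sweeping process [14], and the passage to the limit is a standard compactness argument, as in [1], [11]. The tangent cones and regularity of stable polynomials go back to Burke and Overton [15].

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball and $d(x,C)$ for the distance from $x$ to $C$. For a symmetric positive-definite matrix $P$, we set $\|x\|_P^2=x^\top Px$ and denote its largest eigenvalue by $\overline\lambda(P)$. Points of $\mathbb R^m\times\mathbb R^n$ are written $p=(z,x)$, and $m=0$ is allowed. Solutions of differential equations and inclusions are absolutely continuous and satisfy them almost everywhere.

### B. Variational Analysis

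Let $C$ be closed and $x\in C$. The *tangent cone* $T_C(x)$ consists of all limits of $(x_k-x)/t_k$ with $x_k\in C$ and $t_k\downarrow0$. The *normal cone* is the closed convex cone
$$N_C(x)=\{\eta\mid \eta^\top v\le0\ \text{ for all }v\in T_C(x)\}.$$
The set $C$ is *Clarke regular* if $N_C$ has closed graph. In that case $T_C(x)$ is the polar of $N_C(x)$. We use the following facts from [16, Ch. 6].

- **(F1)** $\eta\in N_C(x)$ if and only if $\eta^\top(y-x)\le o(|y-x|)$ for $y\in C$.
- **(F2)** If $x$ is a point of $C$ nearest to $y$ in the norm $\|\cdot\|_P$, then $P(y-x)\in N_C(x)$.
- **(F3)** Every $\eta\in N_C(x)$ is a limit of proximal normals at points tending to $x$. A normal $\eta'$ at $x'$ is *proximal* if, for some $\sigma>0$, $\eta'^\top(y-x')\le\sigma|y-x'|^2$ for all $y\in C$.

## III. Background on Extended Projected Dynamical Systems and Control Barrier Functions

The plant state is $\zeta\in\mathbb R^m$, and the controller state $\xi\in\mathbb R^n$ must satisfy $\xi\in\mathcal S(\zeta)$. Define
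$$\mathcal G=\{(z,x)\mid x\in\mathcal S(z)\},\qquad \Omega=\operatorname{Int}\mathcal G .$$
The following assumption holds throughout.

**Assumption 1.** The sets $\mathcal S(z)$ are nonempty and closed, and:

1. There is $L\ge0$ such that $\mathcal S(z)\subseteq\mathcal S(z')+L|z-z'|\mathbb B$ for all $z,z'$.
2. $\mathcal G$ is the closure of $\Omega$.

For $p=(z,x)\in\mathcal G$, we abbreviate $T(p)=T_{\mathcal S(z)}(x)$ and $N(p)=N_{\mathcal S(z)}(x)$. Both are cones in $\mathbb R^n$.

**Definition III.1.** The constraint $\mathcal S$ is *regular* if $p\mapsto N(p)$ has closed graph on $\mathcal G$.

For a fixed set, this is Clarke regularity. For a moving set, it does not require $\mathcal G$ itself to be Clarke regular.

### A. Extended Projected Dynamical Systems

Given plant dynamics $g$, nominal controller dynamics $f$ and a weight $P$, the extended PDS is
$$\dot\zeta=g(\zeta,\xi),\qquad \dot\xi\in\operatorname*{arg\,min}_{\mu}\Big\{\|\mu-f(\zeta,\xi)\|_P\ \Big|\ \big(g(\zeta,\xi),\mu\big)\in T_{\mathcal G}(\zeta,\xi)\Big\},\tag{1}$$
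with $(\zeta,\xi)\in\mathcal G$. For constant $\mathcal S$, this is the interconnection studied in [1]. It has the following normal-cone form.

**Lemma III.1.** *Let $\mathcal S$ be regular and $f,g$ be continuous. An absolutely continuous path $(\zeta,\xi)$ in $\mathcal G$ solves (1) if and only if, almost everywhere,*
$$\dot\zeta=g(\zeta,\xi),\qquad P\big(f(\zeta,\xi)-\dot\xi\big)\in N(\zeta,\xi).\tag{2}$$
*Every solution satisfies $\|f-\dot\xi\|_P\le\overline\lambda(P)^{1/2}(|f|+L|g|)$ almost everywhere.*

### B. Control-Barrier-Function-based dynamics

**Definition III.2.** A function $h\in C^\infty(\mathbb R^m\times\mathbb R^n)$ is a *barrier* if $\mathcal G=\{h\ge0\}$, $\Omega=\{h>0\}$ and, for some constant $\Lambda$,
$$|\nabla_zh|\le\Lambda|\nabla_xh|\quad\text{on }\Omega.\tag{3}$$

The gradient of $h$ may vanish on $\partial\mathcal G$, as it must at a corner. For $\alpha>0$, the *CBF-based dynamics* on $\Omega$ is
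$$\dot\zeta=g,\qquad \dot\xi=\operatorname*{arg\,min}_\mu\big\{\|\mu-f\|_P\ \big|\ \nabla_zh^\top g+\nabla_xh^\top\mu+\alpha h\ge0\big\}.\tag{4}$$
In closed form, $\dot\xi=f-P^{-1}\eta_\alpha$, where
$$\eta_\alpha=\min\big(0,\ \nabla_zh^\top g+\nabla_xh^\top f+\alpha h\big)\frac{\nabla_xh}{\|\nabla_xh\|^2_{P^{-1}}}.$$
Near a point of $\Omega$ with $\nabla_xh=0$, the constraint is inactive by (3), and we set $\eta_\alpha=0$. Hence (4) is locally Lipschitz on $\Omega$ whenever $f$ and $g$ are. Its solutions cannot reach $\partial\mathcal G$, because $\dot h\ge-\alpha h$. Moreover, for every $\alpha$,
$$|\eta_\alpha|\le\overline\lambda(P)\,(|f|+\Lambda|g|).\tag{5}$$

## IV. Which projected dynamics can be approximated from the interior

We first state the characterization and then derive two consequences. The proofs, including that of Lemma III.1, are in Section VII.

### A. The characterization

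**Definition IV.1.** A point $p\in\mathcal G$ is a *pinch* if $N(p)$ is a nonzero linear subspace.

For example, the origin is a pinch of the double cusp $\{|x_2|\le x_1^2\}$, where the normal cone is a line. It is not a pinch of the single cusp $\{|x_2|\le x_1^2,\ x_1\ge0\}$, where the normal cone is a half-plane.

**Definition IV.2.** A barrier $h$ is *normal* if, whenever $q_k\in\Omega$ tends to $p\in\partial\mathcal G$ and $\nabla_xh(q_k)\ne0$, every cluster point of $-\nabla_xh(q_k)/|\nabla_xh(q_k)|$ lies in $N(p)$.

**Definition IV.3.** A barrier *recovers the projected dynamics* if the following holds for every weight $P$ and every $\tau>0$. Let $\alpha_k\to\infty$, and let locally Lipschitz pairs $(f_k,g_k)$ converge locally uniformly to $(f,g)$. Then every uniformly bounded sequence of solutions $\phi_k:[0,\tau]\to\Omega$ of (4), with data $(f_k,g_k,\alpha_k)$, has a subsequence that converges uniformly to a solution of (1).

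By (5), uniform boundedness is automatic if the initial states are bounded and the data satisfy a common linear growth bound. If the initial states converge and (1) has a unique solution from their limit, the whole sequence converges.

To compare CBFs with other schemes, we test the latter on constant inputs only.

**Definition IV.4.** An *interior implementation* is a sequence of maps
$$\Phi_k:\Omega\times\mathbb R^m\times\mathbb R^n\to C([0,1];\Omega)$$
such that the path $\Phi_k(p,a,b)$ starts at $p=(z,x)$, has first component $z+ta$, and depends continuously on $b$.

It is *consistent* if, whenever $k_j\to\infty$ and $(p_j,a_j,b_j)\to(p,a,b)$ with $p_j\in\Omega$ and $p\in\mathcal G$, a subsequence of $\Phi_{k_j}(p_j,a_j,b_j)$ converges uniformly to a solution of (1) with $g\equiv a$, $f\equiv b$ and $P=I$.

The paths $\Phi_k$ need not come from a differential equation.

**Theorem IV.1.** *Under Assumption 1, the following are equivalent:*

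1. *$\mathcal S$ is regular and has no pinch.*
2. *There is a normal barrier.*
3. *There is a barrier that recovers the projected dynamics.*
4. *There is a consistent interior implementation.*

The theorem rests on three propositions.

**Proposition IV.1.** *If $\mathcal S$ is regular and has no pinch, it has a normal barrier with $\Lambda=1+2L\sqrt{2n+2}$.*

**Proposition IV.2.** *Let $h$ be a normal barrier. Then $\mathcal S$ is regular and $h$ recovers the projected dynamics.*

The third proposition gives an error bound at a pinch that no scheme can overcome. In it, $X(b)$ represents the controller state produced at time $1$ under the input $b$.

**Proposition IV.3.** *Let $\mathcal S$ be regular and let $(\bar z,\bar x)$ be a pinch. There are $s>0$ and $q=(z,x)\in\Omega$ with the following property. For every continuous $X:s\mathbb B\to\mathbb R^n$ such that $(\bar z,X(b))\in\Omega$ for all $b$, there is $b\in s\mathbb B$ such that*
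$$|X(b)-\xi(1)|>s/4$$
*for every solution of (1) from $q$ with $P=I$, $g\equiv\bar z-z$ and $f\equiv b'$, where $|b'-b|\le s/4$.*

**Remark 1.** For a fixed set, Proposition IV.1 with $m=0$ gives a barrier that does not depend on the plant state. Then (4) is exactly the formula of [1]. ∎

**Remark 2.** Let $F_k(z,x,a,b)$ be locally Lipschitz on the whole space. Suppose that the solutions of $\dot\zeta=a$, $\dot\xi=F_k$ starting in $\mathcal G$ exist on $[0,1]$ and stay in $\mathcal G$. The flow maps are open, so they send $\Omega$ into $\Omega$. Such fields therefore define an interior implementation, and they can be consistent only under condition 1. ∎

**Remark 3.** In general, the approximating fields cannot be Lipschitz up to the boundary. The set $\{x_1\ge0,\ |x_2-x_1^{3/2}|\le x_1^2\}$ is regular and has no pinch. A Lipschitz field that keeps it invariant equals $(c,0)$ at the origin, with $c\ge0$. If $c>0$, the solution from the origin has $\xi_1=ct+O(t^2)$ and $\xi_2=O(t^2)$, so it leaves the set. The origin is therefore an equilibrium of every such field. It is not an equilibrium of the PDS with $f=(1,0)$. ∎

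### B. Safety filters and optimization on a fixed set

In this subsection $m=0$, the set $\mathcal S$ is regular and has no pinch, and $h$ is a normal barrier. The same $h$ serves every control-affine system that satisfies a boundary condition.

**Corollary IV.1.** *Let $\mathcal S$ be compact, and consider $\dot\xi=f(\xi)+G(\xi)u$ with $f,G$ locally Lipschitz. Assume that $\eta^\top f(x)<0$ whenever $0\ne\eta\in N(x)$ and $G(x)^\top\eta=0$. Then, for all large $\alpha$, the filter*
$$u_\alpha=\operatorname*{arg\,min}\{|u|\mid \nabla h^\top(f+Gu)+\alpha h\ge0\}$$
*is well defined and locally Lipschitz on $\Omega$, and it is bounded independently of $\alpha$. As $\alpha\to\infty$, every sequence of its trajectories on $[0,\tau]$ has a uniformly convergent subsequence. The limit is driven almost everywhere by the input of least norm for which $f+Gu\in T(\xi)$.*

For optimization, no limit in $\alpha$ is needed.

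**Corollary IV.2.** *Let $f=-\nabla J$ be locally Lipschitz and let $P=I$. For every $\alpha>0$, every limit point $\bar x$, as $t\to\infty$, of a solution $\xi:[0,\infty)\to\Omega$ of (4) satisfies $-\nabla J(\bar x)\in N(\bar x)$.*

## V. Examples

### A. Moving convex sets and hybrid integrators

Suppose that every $\mathcal S(z)$ is convex. Then $\eta\in N(z,x)$ means that $\eta^\top(y-x)\le0$ for all $y\in\mathcal S(z)$. This inequality passes to limits by Assumption 1, so $\mathcal S$ is regular.

If $\mathcal S(z)$ has nonempty interior, its normal cones contain no line. Otherwise, each point of its relative interior is a pinch. Thus *a convex constraint satisfying Assumption 1 meets the conditions of Theorem IV.1 if and only if every $\mathcal S(z)$ has nonempty interior.* No differentiability in $z$ is needed.

For a HIGS with input $z_1$ and gain $\kappa>0$, the set $\mathcal S(z)$ is the interval with endpoints $0$ and $\kappa z_1$. It has a pinch at $z_1=0$. Hence the approach of [1] does not extend to HIGS with exact sector invariance, whichever barrier is chosen. It does extend to the enlarged constraint $\mathcal S(z)+\varepsilon\mathbb B$, for every $\varepsilon>0$.

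### B. Two touching obstacles

Let $\mathcal S\subset\mathbb R^3$ be the complement of two disjoint open balls whose closures touch. This set is regular, its interior is connected, and its boundary is smooth except at the contact point. That point is a pinch.

Any single path can be moved slightly into the interior, so as to pass around the contact point. Proposition IV.3 shows that this cannot be done continuously in the input. From one interior initial state, every interior implementation has an error bounded away from zero for some constant input.

### C. Stable polynomials

Keeping an estimated polynomial stable is a natural constraint in identification and adaptation. Let
$$\mathcal H_n=\{x\in\mathbb R^n\mid \lambda^n+x_1\lambda^{n-1}+\dots+x_n\text{ has no root with }\operatorname{Re}\lambda>0\}.$$

**Proposition V.1.** *The set $\mathcal H_n$ satisfies Assumption 1, is regular, and has no pinch. For $n\ge3$, its tangent cone at the origin has empty interior.*

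For $n\ge3$, this set is therefore not epi-Lipschitz, and no description by smooth inequalities satisfies the Mangasarian–Fromovitz qualification. The results of [1], [8] and [12] do not apply. Nevertheless, by Theorem IV.1, one smooth CBF recovers the projected dynamics on $\mathcal H_n$.

## VI. Conclusion

Under Assumption 1, projected dynamics can be approximated consistently and continuously from the interior exactly when the constraint is regular and has no pinch. In that case a single smooth CBF suffices. This settles the extension of [1] to extended PDSs with such constraints, including a negative answer for the exact HIGS sector. Our barrier is built from reachable sets, and we have not given a convergence rate. Finding computable normal barriers for semialgebraic sets is a natural next question.

## VII. Technical results and proofs

### A. Proof of Lemma III.1

Fix $p=(z,x)\in\mathcal G$, evaluate $f$ and $g$ at $p$, and put $D=\{\mu\mid(g,\mu)\in T_{\mathcal G}(p)\}$. By Assumption 1, $\mu\in D$ if and only if there are $s_l\downarrow0$ with
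$$x+s_l\mu+o(s_l)\in\mathcal S(z+s_lg).\tag{6}$$
The same assumption shows that $D$ contains a vector of norm at most $L|g|$. This gives the stated bound.

*From (1) to (2).* Let $\mu$ be a point of $D$ nearest to $f$ in $\|\cdot\|_P$. Then $\mu$ is the unique point of $D$ nearest to $f'=(f+\mu)/2$. Take $s_l$ as in (6), and let $x+s_l\mu_l$ be a point of $\mathcal S(z+s_lg)$ nearest to $x+s_lf'$ in the same norm. Then
$$\|\mu_l-f'\|_P\le\|\mu-f'\|_P+o(1).$$
All cluster points of $\mu_l$ lie in $D$, so $\mu_l\to\mu$. By (F2), $P(f'-\mu_l)\in N(z+s_lg,\,x+s_l\mu_l)$. Regularity gives $P(f-\mu)=2P(f'-\mu)\in N(p)$.

*From (2) to (1).* Put $\phi=(\zeta,\xi)$ and $\eta=P(f-\dot\xi)$. Let $\omega_i(t)$ be the supremum of $0$ and the numbers
$$\frac{\eta(t)^\top(y-\xi(t))}{|y-\xi(t)|},\qquad y\in\mathcal S(\zeta(t)),\quad 0<|y-\xi(t)|<1/i.$$
By Assumption 1, this is a lower semicontinuous function of $(\phi(t),\eta(t))$, so it is measurable. By (F1), $\omega_i\to0$ almost everywhere.

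By the theorems of Lusin and Egorov, almost every $t$ belongs to, and is a density point of, a compact set $E$ on which $\eta$ is continuous and $\omega_i\to0$ uniformly. Fix such a $t$ at which $\phi$ is differentiable and (2) holds. Define $D$ at $p=\phi(t)$, and note that $\dot\xi(t)\in D$.

Let $\mu\in D$, with $s_l$ as in (6). Choose $t_l\in E$ with $t_l=t+s_l+o(s_l)$. Since $\zeta(t_l)=\zeta(t)+s_lg+o(s_l)$, there are $y_l\in\mathcal S(\zeta(t_l))$ with
$$y_l-\xi(t_l)=s_l(\mu-\dot\xi(t))+o(s_l).$$
Uniform convergence on $E$ gives $\eta(t_l)^\top(y_l-\xi(t_l))\le o(s_l)$. Hence $\eta(t)^\top(\mu-\dot\xi(t))\le0$, and
$$\|\mu-f\|_P^2=\|\dot\xi-f\|_P^2+\|\mu-\dot\xi\|_P^2-2\eta^\top(\mu-\dot\xi)\ge\|\dot\xi-f\|_P^2.\qquad∎$$

### B. Proof of Proposition IV.1

If $\partial\mathcal G$ is empty, take $h=1$. Otherwise, put $c=(2n+2)^{-1/2}$.

We select one normal at each boundary point and show that these choices are compatible with a common inward direction, which may be discontinuous. Paths that respect the selected normals stay away from the boundary. The barrier is a sum of smoothed indicator functions of their reachable sets.

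**Lemma VII.1.** *There are unit vectors $\nu_p\in N(p)$ and radii $r(p)\in(0,1]$ for $p\in\partial\mathcal G$, and unit vectors $e(q)\in\mathbb R^n$ for $q\in\mathbb R^{m+n}$, such that*
$$\nu_p^\top e(q)\le-c\quad\text{whenever }|q-p|<r(p).\tag{7}$$

*Proof.* Let $p=(z,x)\in\partial\mathcal G$. Take $(z_k,x_k)\notin\mathcal G$ tending to $p$, and let $x_k'$ be a point of $\mathcal S(z_k)$ nearest to $x_k$. Then $x_k'\to x$ by Assumption 1. By (F2) and regularity, every cluster point of $(x_k-x_k')/|x_k-x_k'|$ belongs to $N(p)$. Thus $N(p)\ne\{0\}$.

Since $p$ is not a pinch, there is $\eta_0\in N(p)$ with $-\eta_0\notin N(p)$. The element of least norm in $\eta_0+N(p)$ is nonzero, belongs to $N(p)$, and has nonnegative inner product with every element of $N(p)$. Normalize it to obtain $\nu_p$.

By regularity, we can now choose $r(p)\in(0,1]$ such that
$$\nu_p^\top\nu_{p'}\ge-c^2\quad\text{for all }p'\in\partial\mathcal G\text{ with }|p'-p|\le2r(p).$$

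Fix $q$, and consider all $p$ with $|q-p|<r(p)$. If there are none, choose $e(q)$ arbitrarily. Any two of them, ordered so that $r(p')\le r(p)$, satisfy $|p-p'|<2r(p)$. Hence their selected normals have inner product at least $-c^2$.

By Carathéodory's theorem, each point of the convex hull of these normals is a convex combination of at most $n+1$ of them. Its squared norm is therefore at least $1/(n+1)-c^2=c^2$. Let $u$ be the element of least norm in the closed convex hull. Then $|u|\ge c$, and $\nu_p^\top u\ge|u|^2$ for all the points $p$ considered. Take $e(q)=-u/|u|$. ∎

For integers $j\ge1$, define
$$R_j(q)=\{p\in\partial\mathcal G\mid |q-p|<r(p)/j\},$$
$$C_j(p)=\{w=(a,b)\in\mathbb R^m\times\mathbb R^n\mid \nu_p^\top b+L|a|+|w|/j\le0\}.$$
Each $C_j(p)$ is a closed convex cone. Call a piecewise $C^1$ path $\gamma$ in $\Omega$ *$j$-admissible* if $\dot\gamma(t)\in C_j(p)$ whenever $p\in R_{2j}(\gamma(t))$.

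Choose increasing nonempty compact sets $K_j\subset\Omega$ whose interiors cover $\Omega$. Let $A_j$ be the closure of the set of endpoints of $j$-admissible paths starting in $K_j$. Constant paths are admissible, so $K_j\subseteq A_j$.

**Lemma VII.2.** *$A_j\subset\Omega$.*

*Proof.* Suppose that endpoints $q_k$ tend to $p=(z,x)\in\partial\mathcal G$. Let
$$0<s<\min\{r(p)/(2j),\ d(p,K_j)\}.$$
For large $k$, the path to $q_k$ has a last point $q_k'$ at distance $s$ from $p$. From then on its velocity lies in $C_j(p)$, so $q_k-q_k'\in C_j(p)$.

Passing to a limit gives $(z',x')\in\mathcal G$, at distance $s$ from $p$, such that
$$\nu_p^\top(x'-x)\ge L|z'-z|+s/j.$$
Choose $y\in\mathcal S(z)$ with $|y-x'|\le L|z'-z|$. Then $\nu_p^\top(y-x)\ge s/j$ and $|y-x|\le(1+L)s$. Since $s$ can be arbitrarily small, this contradicts (F1). ∎

**Lemma VII.3.** *There is a smooth $h_j\ge0$ that is positive on $\operatorname{Int}K_j$, vanishes outside $\Omega$ and near every point of $\partial\mathcal G$, and has the following property. If $w=(a,b)$ satisfies*
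$$\nu_p^\top b+L|a|+2|w|/j\le0\quad\text{for all }p\in R_j(q),\tag{8}$$
*then $\nabla h_j(q)^\top w\ge0$.*

*Proof.* By Lemma VII.2, the distance to $\partial\mathcal G$ has a positive lower bound on each bounded part of $A_j$. Hence there is a smooth $\rho:\mathbb R^{m+n}\to(0,1]$ such that
$$|\nabla\rho|\le\frac1{(2+L)j},\qquad 8\rho(q)\le d(q',\partial\mathcal G)\ \text{ for all }q'\in A_j\cap(q+\mathbb B).$$
To obtain it, sum a compactly supported smooth partition of unity with sufficiently small positive coefficients.

Let $\theta\ge0$ be smooth and supported in $\mathbb B$, with $\theta(0)>0$. Define
$$h_j(q)=\int\mathbf 1_{A_j}\big(q+\rho(q)y\big)\,\theta(y)\,dy=\rho(q)^{-m-n}\int_{A_j}\theta\Big(\frac{q'-q}{\rho(q)}\Big)\,dq'.$$
This function is smooth, and it is positive on $\operatorname{Int}K_j$.

Suppose that $q+\rho(q)\mathbb B$ meets $A_j$. Then every $q''\in q+3\rho(q)\mathbb B$ lies in $\Omega$ and satisfies
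$$d(q'',\partial\mathcal G)\ge4\rho(q)\ge|q''-q|.$$
Taking $q''=q$ proves the vanishing statements, since $\rho$ is continuous and positive. The same inequality gives $|q-p|\le2|q''-p|$ for all $p\in\partial\mathcal G$. Hence
$$R_{2j}(q'')\subseteq R_j(q)\quad\text{for all }q''\in q+3\rho(q)\mathbb B.\tag{9}$$

Now fix any $q$, let $w$ satisfy (8), and for $y\in\mathbb B$ put
$$\gamma_y(t)=q+tw+\rho(q+tw)\,y.$$
For small $t\ge0$, uniformly in $y$, this path stays in $q+2\rho(q)\mathbb B$. Its velocity differs from $w$ by at most $|w|/((2+L)j)$. The function defining $C_j(p)$ is $(2+L)$-Lipschitz, so $\dot\gamma_y\in C_j(p)$ for all $p\in R_j(q)$.

If $\gamma_y(0)\in A_j$, then (9) applies, and all sufficiently small translates of $\gamma_y$ are $j$-admissible. There are arbitrarily small translates that start at endpoints of admissible paths from $K_j$. Concatenating and passing to the limit gives $\gamma_y(t)\in A_j$.

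Thus $\mathbf 1_{A_j}(\gamma_y(t))\ge\mathbf 1_{A_j}(\gamma_y(0))$ for every $y$. Integration gives $h_j(q+tw)\ge h_j(q)$ for small $t\ge0$. ∎

*Proof of Proposition IV.1.* Put
$$h=\sum_{j\ge4/c}\varepsilon_jh_j,$$
with $\varepsilon_j>0$ so small that the series and all its derivatives converge locally uniformly. Then $h$ is smooth, positive on $\Omega$, and zero elsewhere.

To prove (3), let $\Lambda=1+2L/c$, let $a\in\mathbb R^m$ be a unit vector, and take $w=(a,\Lambda e(q))$. For $j\ge4/c$, (7) bounds the left-hand side of (8) by
$$-c\Lambda+L+\tfrac c2(1+\Lambda)=0.$$
Hence $\nabla_zh(q)^\top a+\Lambda\nabla_xh(q)^\top e(q)\ge0$. Since $a$ is arbitrary, (3) follows.

To prove normality, let $q_k\in\Omega$ tend to $p\in\partial\mathcal G$, and suppose that $-\nabla_xh(q_k)/|\nabla_xh(q_k)|\to\eta$. Fix a unit vector $v\in T(p)$ and $\delta\in(0,1)$. By regularity, there is $s>0$ such that
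$$\nu_{p'}^\top v\le c\delta/2\quad\text{for all }p'\in\partial\mathcal G\text{ with }|p'-p|\le2s.$$
Let $j_1\ge\max\{1/s,\,8/(c\delta)\}$. For large $k$, we have $|q_k-p|\le s$, and every $h_j$ with $j<j_1$ vanishes near $q_k$.

For $j\ge j_1$, each $p'\in R_j(q_k)$ lies within $2s$ of $p$. With $w=(0,\,v+\delta e(q_k))$, the left-hand side of (8) is then at most
$$c\delta/2-c\delta+4/j\le0.$$
Summing over $j$ gives $\nabla_xh(q_k)^\top(v+\delta e(q_k))\ge0$, so $\eta^\top v\le\delta$. Since $v$ and $\delta$ are arbitrary, $\eta\in N(p)$.

Finally, subtract from $h$ a smooth nonnegative function whose zero set is $\mathcal G$. This leaves $h$ unchanged on $\mathcal G$ and makes it negative outside. ∎

### C. Proof of Proposition IV.2

*Regularity.* Let $M(p)$ consist of $0$ and all limits of sequences $-\lambda_k\nabla_xh(q_k)$ with $\lambda_k\ge0$, $q_k\in\Omega$, $q_k\to p$ and $h(q_k)\to0$. A diagonal argument shows that $M$ has closed graph. Normality gives $M(p)\subseteq N(p)$. By (F3), it suffices to show that $M(p)$ contains every nonzero proximal normal $\eta$ at $p=(z,x)$, for then $M=N$.

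We first show that $\{y\mid h(z,y)>0\}$ is dense in $\mathcal S(z)$. Given $y\in\mathcal S(z)$, choose $(z',y')\in\Omega$ close to $(z,y)$. Run (4) from this point for unit time, with $f=0$, $g=z-z'$, $P=I$ and $\alpha=1$. By (5), the solution ends at a point $(z,y'')\in\Omega$ with $|y''-y'|\le\Lambda|z-z'|$. This proves density.

Let $\sigma$ be as in (F3), and put $\psi(y)=-\eta^\top(y-x)+(\sigma+1)|y-x|^2$. On $\mathcal S(z)$ we have $\psi(y)\ge|y-x|^2$. For $\varepsilon>0$, the function
$$\psi(y)+\varepsilon/h(z,y)$$
attains its minimum over $\{y\mid h(z,y)>0\}$ at some $y_\varepsilon$. By density, the minimum value tends to $0$ as $\varepsilon\downarrow0$, so $y_\varepsilon\to x$. Stationarity gives
$$-\frac{\varepsilon}{h(z,y_\varepsilon)^2}\nabla_xh(z,y_\varepsilon)=-\nabla\psi(y_\varepsilon)\to\eta.$$
Since $\eta\ne0$, we have $p\in\partial\mathcal G$, so $h(z,y_\varepsilon)\to0$. Thus $\eta\in M(p)$, and $\mathcal S$ is regular.

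*Convergence.* Let $\phi_k=(\zeta_k,\xi_k)$ be as in Definition IV.3, and write $\dot\xi_k=f_k(\phi_k)-P^{-1}\eta_k$. By (5), the functions $\eta_k$ and $\dot\phi_k$ are uniformly bounded. Along a subsequence, $\phi_k\to\phi=(\zeta,\xi)$ uniformly and $\eta_k\rightharpoonup\eta$ weakly in $L^2$. The limit lies in $\mathcal G$ and satisfies
$$\dot\zeta=g(\phi),\qquad \dot\xi=f(\phi)-P^{-1}\eta.$$

Fix $t$. If $\phi(t)\in\Omega$, then $\alpha_kh(\phi_k(t))\to\infty$, so $\eta_k(t)=0$ for large $k$. If $\phi(t)\in\partial\mathcal G$, normality applies, because $\eta_k(t)$ is a bounded nonnegative multiple of $-\nabla_xh(\phi_k(t))$. In both cases,
$$d\big(\eta_k(t),N(\phi(t))\big)\to0.$$
By Mazur's lemma, convex combinations of the tails of $(\eta_k)$ converge to $\eta$ almost everywhere. Since $N(\phi(t))$ is closed and convex, $\eta(t)\in N(\phi(t))$ almost everywhere. By Lemma III.1, $\phi$ solves (1). ∎

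### D. Proofs of Proposition IV.3 and Theorem IV.1

*Proof of Proposition IV.3.* Put $\bar p=(\bar z,\bar x)$, $W=N(\bar p)$ and $V=W^\perp$. Let $Q$ be the orthogonal projection onto $V$. Choose $s>0$ so small that:

- **(a)** $\bar x$ is the only point of $\mathcal S(\bar z)\cap(\bar x+W)$ within distance $4s$ of $\bar x$.
- **(b)** $|Q\eta|\le|\eta|/8$ whenever $\eta\in N(p)$ and $|p-\bar p|\le4s$.

Property (a) can be arranged because $T(\bar p)\cap N(\bar p)=\{0\}$, and (b) by regularity. Choose $q=(z,x)\in\Omega$ with $(1+L)|q-\bar p|\le s/4$.

Let $b\in V\cap s\mathbb B$, and consider a solution as in the statement. By Lemma III.1, $\eta=b'-\dot\xi$ belongs to $N(\zeta,\xi)$ and has norm at most $3s/2$. Hence $|\dot\xi|\le3s$, and the solution stays within $13s/4$ of $\bar p$. Using (b), we obtain
$$|Q(\xi(1)-\bar x)-b|\le|x-\bar x|+|b'-b|+\int_0^1|Q\eta|\,dt\le\frac{3s}4.$$

Suppose that the conclusion fails for some $X$. Then, for every $b\in V\cap s\mathbb B$, one of these solutions satisfies $|X(b)-\xi(1)|\le s/4$. Therefore
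$$|X(b)-\bar x|\le4s,\qquad |b-Q(X(b)-\bar x)|\le s.$$
The continuous map $b\mapsto b-Q(X(b)-\bar x)$ thus sends $V\cap s\mathbb B$ into itself. By Brouwer's theorem it has a fixed point $b$, at which $X(b)\in\bar x+W$. Property (a) gives $X(b)=\bar x$, so $\bar p\in\Omega$. This contradicts $N(\bar p)\ne\{0\}$. ∎

*Proof of Theorem IV.1.* Propositions IV.1 and IV.2 give $1\Rightarrow2\Rightarrow3$.

For $3\Rightarrow4$, let $\Phi_k(p,a,b)$ be the solution of (4) from $p$ with $\alpha=k$, $g\equiv a$, $f\equiv b$ and $P=I$. It exists on $[0,1]$ and stays in $\Omega$, by (5) and $\dot h\ge-\alpha h$. It depends continuously on $b$, because the vector field is locally Lipschitz in the state and in $b$. Consistency follows from (5) and Definition IV.3.

For $4\Rightarrow1$, we first prove regularity. Let $p_j=(z_j,x_j)\to p$, and let $\eta_j\in N(p_j)$ tend to $\eta$. By (F3), we may assume that $\eta_j$ is proximal, with constant $\sigma_j$.

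Consider a solution of (1) from $p_j$ with $g=0$, $f\equiv\eta_j$ and $P=I$. Its velocity $\dot\xi$ is a point nearest to $\eta_j$ in a cone, so $\eta_j^\top\dot\xi=|\dot\xi|^2$. Consequently,
$$|\xi(t)-x_j|^2\le t\int_0^t|\dot\xi|^2=t\,\eta_j^\top(\xi(t)-x_j)\le t\sigma_j|\xi(t)-x_j|^2.$$
The solution is thus constant for $t<1/\sigma_j$, and by repetition on all of $[0,1]$.

Since $\Omega$ is dense in $\mathcal G$, consistency gives $k_j\ge j$ and $q_j\in\Omega$ such that $\Phi_{k_j}(q_j,0,\eta_j)$ stays within $1/j$ of $p_j$. Applying consistency to this new sequence shows that the constant path $p$ solves (1) with $g=0$ and $f\equiv\eta$. Hence $|tv-\eta|\ge|\eta|$ for all $v\in T(p)$ and $t>0$. Letting $t\downarrow0$ gives $\eta\in N(p)$, so $\mathcal S$ is regular.

Now suppose that there is a pinch, and take $s$ and $q$ from Proposition IV.3. Apply that proposition, for each $k$, to the second component of $\Phi_k(q,\bar z-z,b)(1)$. It gives inputs $b_k\in s\mathbb B$.

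Along a subsequence, $b_k\to b'$. By consistency, a further subsequence of the paths converges to a solution from $q$ with $f\equiv b'$. For large $k$, both $|b_k-b'|$ and the error at time $1$ are below $s/4$. This contradicts the choice of $b_k$. ∎

### E. Proofs of Corollaries IV.1 and IV.2

*Proof of Corollary IV.1.* We claim that there are $c_0,\alpha_0>0$ such that $|G^\top\nabla h|\ge c_0|\nabla h|$ at every point of $\Omega$ where $\nabla h^\top f+\alpha h\le0$ for some $\alpha\ge\alpha_0$. Otherwise, compactness and normality give $x\in\partial\mathcal S$ and a unit vector $\eta\in N(x)$ with $G(x)^\top\eta=0$ and $\eta^\top f(x)\ge0$. This is excluded by assumption.

For $\alpha\ge\alpha_0$, we therefore have $u_\alpha=-G^\top\eta_\alpha$, where
$$\eta_\alpha=\min(0,\nabla h^\top f+\alpha h)\frac{\nabla h}{|G^\top\nabla h|^2},\qquad |\eta_\alpha|\le|f|/c_0^2,$$
and $\eta_\alpha=0$ wherever the constraint is inactive. This proves the statements about $u_\alpha$.

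The convergence argument in Section VII-C gives a subsequential limit with $\dot\xi=f+Gu^*$, where $u^*=-G^\top\eta$ and $\eta\in N(\xi)$ almost everywhere. Since $\pm\dot\xi\in T(\xi)$ almost everywhere, $\eta^\top\dot\xi=0$. If $f+Gu\in T(\xi)$, it follows that $\eta^\top G(u-u^*)\le0$. Equivalently, $u^{*\top}(u-u^*)\ge0$, so $|u|\ge|u^*|$. ∎

*Proof of Corollary IV.2.* The vector field $F=f-\eta_\alpha$ is the projection of $f$ onto a closed convex set containing $0$. Hence $\frac{d}{dt}J(\xi)\le-|F(\xi)|^2$, and $J(\xi(t))$ decreases to $J(\bar x)$.

By (5), $F$ is bounded near $\bar x$. If $|F|$ also had a positive lower bound there, each visit to a small neighborhood of $\bar x$ would lower $J$ by a fixed amount. This is impossible, so there are $x_k\in\Omega$ with $x_k\to\bar x$ and $F(x_k)\to0$. Thus $\eta_\alpha(x_k)\to f(\bar x)$.

If $\bar x\in\partial\mathcal S$, normality gives $f(\bar x)\in N(\bar x)$. If $\bar x\in\Omega$, then $\nabla h^\top F+\alpha h>0$ at $x_k$ for large $k$. Hence $\eta_\alpha(x_k)=0$ and $f(\bar x)=0$. ∎

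### F. Proof of Proposition V.1

The set $\mathcal H_n$ is closed, and shifting all roots to the left shows that its interior is dense.

Near a boundary point, factorization into coprime monic factors is a smooth change of coordinates. It identifies $\mathcal H_n$ locally with the product of an open set and one factor for each root $i\omega$ with $\omega\ge0$. After translating $\lambda$ by $i\omega$, each such factor is the set $H$ of monic polynomials of some degree $d$ with no root in $\operatorname{Re}\lambda>0$, considered near $\lambda^d$. Its coefficients are complex if $\omega>0$ and real if $\omega=0$.

Let $\delta=\delta_1\lambda^{d-1}+\dots+\delta_d$ be tangent to $H$ at $\lambda^d$. Along a sequence $t\downarrow0$, the set $H$ contains polynomials $\lambda^d+t\delta+o(t)$, with roots $\lambda_i$. Setting $\delta_2=0$ if $d=1$, Newton's identities give
$$\sum_i\lambda_i=-t\delta_1+o(t),\qquad \sum_i\lambda_i^2=-2t\delta_2+o(t).$$
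Since $\operatorname{Re}\lambda_i\le0$, the first identity gives $\operatorname{Re}\delta_1\ge0$ and $\operatorname{Re}\lambda_i=O(t)$. The second then gives $|\lambda_i|=O(\sqrt t)$ and
$$2t\delta_2=\sum_i(\operatorname{Im}\lambda_i)^2+o(t).$$
Thus $\delta_2$ is real and nonnegative, and $\delta_l=0$ for $l\ge3$. In particular, the tangent cone of $\mathcal H_n$ at the origin has empty interior when $n\ge3$. Also, with $\chi=\lambda^d$,
$$\delta=\beta\chi'+\beta'\chi'',\qquad \operatorname{Re}\beta\ge0,\quad\beta'\ge0,$$
where $\beta$ is real in the real case.

Conversely, let $\chi$ be any monic polynomial of degree $d$ with no root in $\operatorname{Re}\lambda>0$. On that half-plane, $\chi'/\chi=\sum_i(\lambda-\lambda_i)^{-1}$ has positive real part. Hence $\chi+\beta\chi'$ has no root there when $\operatorname{Re}\beta\ge0$. Applying this successively with $\beta=\pm i\sqrt t$ shows the same for $\chi+t\chi''$.

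It follows that, for every $\chi\in H$, the curve
$$t\mapsto(1+t\beta\,\partial_\lambda)(1+t\beta'\partial_\lambda^2)\chi,\qquad t\ge0,$$
lies in $H$. Its initial velocity $\beta\chi'+\beta'\chi''$ depends continuously on $\chi$.

Taking products, every tangent vector at the given boundary point of $\mathcal H_n$ extends to a continuous tangent field nearby. Any limit of nearby normals therefore has nonpositive inner product with that vector. This proves regularity.

Finally, in each factor $\lambda^{d-1}$ is tangent and $-\lambda^{d-1}$ is not. The tangent cone is thus not a subspace. It is the polar of the normal cone, so the normal cone is not a subspace either. ∎
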